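# Compound TCP with large windows: global stability for all round-trip times, and a sharp marking exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A queue policy should keep TCP stable and links well utilised without being tuned to the traffic. We determine when this is possible in the fluid model of Compound TCP, with constant feedback delays and with congestion signals that do not remove traffic. A source that adds $\alpha w^k$ packets to its window per round-trip time (RTT), with $0\le k<1$, has the exponent $\theta=(1-k)/(2-k)$. Suppose that small marking probabilities $p$ depend on the load $y$ in such a way that $yp'(y)\le Kp^{1-\nu}$, with $\nu<\theta$. We prove that on every network with routes of bounded length, the equilibrium is globally asymptotically stable once all equilibrium windows exceed a constant. The constant does not depend on the topology, the capacities, the numbers of flows or the RTTs. Routers may average their load over as much as the shortest RTT they serve. The conclusion fails for $\nu>\theta$, even locally and on one link.

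The result covers the threshold-based policy of Manjunath and Raina. It also gives a policy for high utilisation: mark with a power $m$ of the load in excess of a virtual capacity. For large per-flow bandwidth-delay products and $m>1/\theta$, this policy is globally stable and keeps bottleneck utilisation above $1-\varepsilon$. The critical power is $2$ for Reno and $5$ for default Compound TCP.

## I. Introduction

Router buffers that stay full add delay to every packet that crosses them [1]. Active queue management policies, beginning with Random Early Detection (RED) [2], signal congestion early in order to prevent this. Their parameters are hard to choose. Low et al. [3] showed that TCP with RED loses stability as delay or capacity grows, and they obtained a scalable design by changing both the sources and the links. An operator, however, controls only the routers, and current recommendations ask for policies that need no operational tuning [4].

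Manjunath and Raina [5] studied this problem for Compound TCP [6]. They found that RED undergoes a Hopf bifurcation as the RTT increases, and proposed dropping packets at a small queue threshold instead. For one link and one common RTT, they gave a local stability condition for that policy which only becomes easier to meet as the RTT grows. They left heterogeneous delays, multiple bottlenecks and Explicit Congestion Notification (ECN) for future work.

Two further issues remain. Local stability does not exclude large oscillations. Also, in their model a fixed threshold $B$ gives utilisation $p^{1/B}$ at loss probability $p$, and this tends to zero as windows grow. A recent proposal retunes the threshold using estimates of the sources' windows and parameters [7].

For general networks, global stability without delays goes back to Kelly, Maulloo and Tan [8]. Local conditions with heterogeneous delays were conjectured by Johari and Tan [9] and established for TCP-like sources by Vinnicombe [10]. Prabhakar and Raina [11] give such local conditions for the class of TCP models studied here. Global criteria with heterogeneous delays include the delay-independent condition of Ying, Dullerud and Srikant [12], which restricts the steepness of the marking functions, and the delay-dependent conditions of Papachristodoulou and Peet [13] for primal algorithms. Keeping utilisation away from zero as windows grow requires the elasticity $yp'/p$ to be unbounded. We know of no earlier global result for Reno or Compound TCP that permits this uniformly in the RTTs.

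We address three questions:

1. Which queue policies can be stable for all RTTs?
2. Can this stability be global, on arbitrary topologies, with the sources left unchanged?
3. Is it compatible with nearly full utilisation?

Section II describes the model. Section III shows that stability at all RTTs forces the static gain of a policy to be $O(p^{1-\theta})$, whatever its internal dynamics. Section IV proves the main result: with any exponent $\nu<\theta$ in place of $\theta$, such a bound on the marking curves gives global stability, provided that routes have bounded length and equilibrium windows are large. Section V deduces that one fixed policy attains utilisation $1-\varepsilon$ in this regime. We do not compute the required window size, and we do not settle the case $\nu=\theta$.

The policy combines two existing ideas. One is the virtual queue [14], [15]. The other is to raise the congestion signal to a power, as in Curvy RED [16] and PI² [17], where squaring compensates for Reno's square-root law. The proof compares a trajectory with its own time translates, which is the idea behind Zames–Falb multipliers [18]. Passivity arguments for congestion control appear in [19]. We weight the translates by a power law, so that the comparison has the same form for every RTT. The main new step is a non-linear estimate for a single TCP source, proved in the Appendix.

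## II. Models

### A. Transmission Control Protocol

A network has finitely many links $l$ and routes $r$. Each route is a non-empty set of links, and each link is used by some route. Route $r$ carries $N_r$ flows with average window $w_r(t)$ and RTT $\tau_r>0$. Its packets reach link $l$ after a delay $\tau_{rl}\in[0,\tau_r]$. Put $n_r=N_r/\tau_r$ and $\tau_{\max}=\max_r\tau_r$.

Link $l$ measures its load as

$$y_l(t)=\sum_{r\ni l}n_r\,(\kappa_l*w_r)(t-\tau_{rl}),\qquad (\kappa*f)(t)=\int f(t-u)\,\kappa(du).$$

Here $\kappa_l$ is any probability measure on $[0,\min_{r\ni l}\tau_r]$. A point mass at zero means that there is no averaging. The link marks packets with probability $p_l(y_l(t))$, so a packet sent at time $t$ is marked with probability

$$q_r(t)=1-\prod_{l\in r}\big(1-p_l(y_l(t+\tau_{rl}))\big).$$

The windows obey [5], [11], [20]

$$\dot w_r(t)=\Big(\alpha_r w_r(t)^{k_r-1}\big(1-q_r(t-\tau_r)\big)-\beta_r w_r(t)\,q_r(t-\tau_r)\Big)\frac{w_r(t-\tau_r)}{\tau_r}.\tag{1}$$

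The parameters $(\alpha_r,\beta_r,k_r)$ come from a fixed finite list $\mathcal T$ of TCP variants, with $\alpha,\beta>0$ and $0\le k<1$. Default Compound TCP is $(1/8,1/2,3/4)$ and Reno is $(1,1/2,0)$. For each variant, let

$$\theta=\frac{1-k}{2-k}.$$

Initial data are positive continuous functions on $[-3\tau_{\max},0]$. Both $-\frac{d}{dt}\log w_r$ and $\frac{d}{dt}w_r^{2-k_r}$ are at most a constant times $w_r(t-\tau_r)$. Solutions therefore stay positive and exist for all $t\ge0$.

### B. Queue policies

A *marking curve* is a non-decreasing, locally Lipschitz function $p:[0,\infty)\to[0,1]$ with $p(0)=0$ and $p(\infty)=1$. Let $0<\nu<1$ and $K\ge2$. The curve is of *type* $(\nu,K)$ if, on $\{y>0:p(y)<1/K\}$, it is continuously differentiable and

$$y\,p'(y)\le K\,p(y)^{1-\nu}.\tag{2}$$

The threshold policy is modelled in [5] by $p_l(y)=\min\{1,(y/C_l)^{B_l}\}$, where $C_l$ is the capacity. If $1\le B_l\le K$, it is of type $(\nu,K)$ for every $\nu$.

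### C. Equilibrium

Define link prices, route prices and source responses by

$$\Lambda_l=-\log(1-p_l),\qquad \lambda_r=-\log(1-q_r),\qquad \mu_r(w)=\log\Big(1+\frac{\alpha_r}{\beta_r}w^{k_r-2}\Big).$$

Prices add along routes, and (1) becomes

$$\tau_r\frac{d}{dt}\log w_r(t)=\beta_r w_r(t-\tau_r)\Big(e^{\mu_r(w_r(t))-\lambda_r(t-\tau_r)}-1\Big).\tag{3}$$

An equilibrium is a positive vector $w^*$ with $\mu_r(w_r^*)=\lambda_r^*$ for all $r$.

There is exactly one. For existence, apply Brouwer's theorem to the map

$$w_r\mapsto\min\Big\{M,\ \big(\alpha_r(1-q_r)/(\beta_rq_r)\big)^{1/(2-k_r)}\Big\}$$

on the cube $0\le w_r\le M$. For large $M$, no coordinate of a fixed point equals $M$, since that would force $q_r\ge1/2$. No coordinate is zero either. Otherwise some link would have $p_l=1$, all its windows would vanish, and its load would be zero.

For uniqueness, two equilibria $w,w'$ satisfy

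$$\sum_r n_r(w_r-w_r')\big(\mu_r(w_r)-\mu_r(w'_r)\big)=\sum_l(y_l-y_l')\big(\Lambda_l(y_l)-\Lambda_l(y'_l)\big)\ge0.$$

Each $\mu_r$ is strictly decreasing, so $w=w'$.

### D. Remarks

(i) As in [5], the model describes many long-lived flows in congestion avoidance, and neglects queueing delay within the RTT.

(ii) As in [11], a congestion signal does not reduce the load on later links. This describes ECN marks. For drops on routes of several links, it is an approximation. All our stability statements concern this model.

## III. Local stability

### A. A necessary condition

We first allow a policy with internal dynamics. Consider one link and one TCP variant. Suppose that a fixed, time-invariant policy has an equilibrium with load $y^*$ and signalling probability $p^*\in(0,1)$. Suppose that its linearisation is $\delta p=F(s)\,\delta y/y^*$, with $F$ real and meromorphic near $s=0$.

The probability $p^*$ determines the window $w^*$. The same router equilibrium therefore occurs for every number $N$ of flows, with common RTT $\tau=Nw^*/y^*$.

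**Theorem 1.** *Let $K_0=2+(\pi/\beta)(\beta/\alpha)^{1-\theta}$. Suppose that $F$ has a pole at zero, or that $F(0)>K_0(p^*)^{1-\theta}$. Then, for all large $N$, the closed loop has a characteristic root with positive real part.*

*Proof.* With $\zeta=s\tau$, the characteristic equation is

$$\zeta+a_1+g\,F(\zeta/\tau)e^{-\zeta}=0,\qquad a_1=(2-k)\beta w^*p^*,\quad g=\frac{\beta w^*}{1-p^*}.\tag{4}$$

The equilibrium relation gives $(1-p^*)/w^*\le(\beta p^*/\alpha)^{1-\theta}$. Hence $(a_1+\pi)/g\le K_0(p^*)^{1-\theta}$.

Suppose that $F(0)$ is finite. Then $a_2=gF(0)>a_1+\pi$. For $a_2>a_1>0$, the function $\zeta+a_1+a_2e^{-\zeta}$ has a zero in the open right half-plane whenever $\sqrt{a_2^2-a_1^2}>\arccos(-a_1/a_2)$ [21]. That inequality holds here. By Hurwitz's theorem, (4) has a nearby root for large $\tau$.

If $F$ has a pole of order $n$, write $gF(s)=-s^{-n}e^{\psi(s)}$ with $\psi$ analytic near zero. For large $\tau$, the map

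$$\zeta\mapsto n\log\tau+\psi(\zeta/\tau)-n\log\zeta-\log(\zeta+a_1)$$

sends the disc $|\zeta-n\log\tau|\le\frac n2\log\tau$ into itself. Its fixed point solves (4). ∎

For RED with drops, the equilibrium relation is $p=1-C_l/y$, so $F(0)=1-p^*$. For RED with marks, $F$ has a pole at zero. Thus, once windows are large, no fixed RED configuration is stable for all $N$ at an equilibrium on its linear ramp. This holds with or without queue averaging.

### B. A sufficient condition

We return to the model of Section II. The following lemma adapts Vinnicombe's argument [10] to allow averaging.

**Lemma 1.** *Let the curves be continuously differentiable near the equilibrium, and put $S_r=\sum_{l\in r}y_l^*\Lambda_l'(y_l^*)$. If $2\beta_rw_r^*S_r<1$ for every $r$, the equilibrium is locally exponentially stable. Without averaging, the factor $2$ may be omitted.*

*Proof.* We omit the stars, and multiply the price feedback by $g\in[0,1]$. A mode $u_re^{i\omega t}$ of the linearised system satisfies

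$$\xi_l=\hat\kappa_l\sum_{r\ni l}n_re^{-i\omega\tau_{rl}}u_r,\qquad \ell_r=\sum_{l\in r}\Lambda_l'e^{i\omega\tau_{rl}}\xi_l,\qquad u_r=-\frac{g\beta_rw_r^2e^{-i\omega\tau_r}}{i\omega\tau_r+A_r}\,\ell_r.$$

Here $\hat\kappa_l=\int e^{-i\omega u}\kappa_l(du)$ and $A_r=-\beta_rw_r^2\mu_r'(w_r)>0$.

Define $\tilde\ell_r$ like $\ell_r$, with an extra factor $\overline{\hat\kappa_l}$ in each term, and put $b_r=\sum_{l\in r}\Lambda_l'|\xi_l|$. Then $|\tilde\ell_r-\ell_r|\le|\omega|\tau_rb_r$. Also $-\operatorname{Re}\big(e^{-ix}/(ix+A_r)\big)\le1$ for all real $x$. For $|x|\le\pi/2$ this follows from $x\sin x\le x^2$, and otherwise the modulus is below one. Therefore

$$\sum_l\Lambda_l'|\xi_l|^2=\sum_rn_r\operatorname{Re}\big(u_r\overline{\tilde\ell_r}\big)\le\sum_r2n_r\beta_rw_r^2b_r^2\le\max_r(2\beta_rw_rS_r)\sum_l\Lambda_l'|\xi_l|^2.$$

The last step uses $b_r^2\le S_r\sum_{l\in r}\Lambda_l'|\xi_l|^2/y_l$. It follows that every $\Lambda_l'\xi_l$ vanishes, and so $u=0$.

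At $g=0$ all characteristic roots are negative. Roots in the right half-plane are bounded uniformly in $g$, and none crosses the imaginary axis. This proves stability at $g=1$. Without averaging, $\tilde\ell_r=\ell_r$, which removes the factor $2$. ∎

## IV. Global stability

**Theorem 2.** *Fix $\mathcal T$, $H\ge1$, $K\ge2$ and $0<\nu<\min_{\mathcal T}\theta$. There is a constant $w_0=w_0(\mathcal T,H,K,\nu)$ with the following property. Consider any network as in Section II whose routes have at most $H$ links and whose curves are of type $(\nu,K)$. If $w_r^*\ge w_0$ for all $r$, then the equilibrium is locally exponentially stable, and every solution of (1) converges to it.*

Fix $\gamma<1$ such that

$$(3\gamma-2)\theta>\nu\quad\text{for every variant in }\mathcal T.\tag{5}$$

From now on, the positive constants $c$, $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\mathcal T,H,K,\nu$. We use one elementary fact repeatedly:

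$$f\ge0\ \text{ and }\ \dot f(t)\le\frac{f(t-\tau)}{\tau}\quad\Longrightarrow\quad f(t)\le\frac1\tau\int_{t-2\tau}^tf.\tag{6}$$

To prove it, integrate from $u$ to $t$ and average over $u\in[t-\tau,t]$.

### A. Prices are eventually small

**Lemma 2.** *Given $\bar\lambda>0$, one can choose $w_0=w_0(\mathcal T,H,K,\nu,\bar\lambda)$ so that the following holds in the setting of Theorem 2. Every solution is bounded and, for all large $t$, satisfies*

$$\Lambda_l(y_l(t))\le\frac{\bar\lambda}{2H},\qquad\mu_r(w_r(t))\le\bar\lambda\qquad\text{for all }l,r.$$

*Proof.* For a large number $M$, put

$$\eta=\max_{\mathcal T}\alpha M^{k-1},\qquad p_\circ=2\max_{\mathcal T}\frac\alpha\beta M^{k-2},\qquad w_0=M/\eta.$$

Then $\beta_rp_\circ M\gtrsim\eta$. Fix a link $l$, and choose $y_\circ$ with $p_l(y_\circ)=p_\circ$. Since $p_l(y_l^*)<p_\circ$, we have $y_\circ>y_l^*$, and so $M\sum_{r\ni l}n_r\le\eta y_\circ$. Define

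$$x_r(t)=\max\{w_r(t-\tau_{rl}),M\},\qquad X_r=\kappa_l*x_r,\qquad Y=\sum_{r\ni l}n_rX_r.$$

Then $y_l\le Y\le y_l+\eta y_\circ$. At large times, both $x_r$ and $X_r$ satisfy $\dot f(t)\le\eta f(t-\tau_r)/\tau_r$ almost everywhere.

Suppose that $y_l\ge y_\circ$ on $[t_0,t]$, with $t_0$ large. If $s\in[t_0+\tau_r,t]$ and $x_r(s)>M$, then (1) gives

$$\dot x_r(s)\le-\frac{\beta_rp_\circ}{2\tau_r}\,x_r(s)\,w_r(s-\tau_{rl}-\tau_r).$$

So $x_r$ is non-increasing on $[t_0+\tau_r,t]$. After time $t_0+2\tau_r$, the reciprocal $1/x_r$ therefore grows at rate at least $\beta_rp_\circ/(2\tau_r)$ until $x_r=M$. Consequently $X_r$ is non-increasing on $[t_0+2\tau_r,t]$, and

$$X_r(t)=M\quad\text{if }t-t_0\ge C\tau_r/\eta.\tag{7}$$

In particular $t-t_0\le C\tau_{\max}/\eta$, since otherwise $y_l(t)\le\eta y_\circ$.

Group the routes according to $\tau_r\in(T/2,T]$, where $T=2^{-j}\tau_{\max}$. The growth bound and (6) give

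$$X_r(t)-X_r(t_0)\le 2\eta\min\Big\{1,\frac{t-t_0}{T}\Big\}\,\frac2T\int_{t_0-3T}^{\min\{t,\,t_0+T\}}X_r.$$

One group thus raises $Y$ by at most $16\eta\min\{1,(t-t_0)/T\}$ times the supremum of $Y$ on $[t_0-3\tau_{\max},t]$. By (7), only groups with $T>\eta(t-t_0)/C$ can raise it at all. Their coefficients sum to at most $\eta'=C\eta\log(1/\eta)$, however widely the RTTs are spread.

For large $t$, either $y_l(t)\le y_\circ$, or we may take $t_0$ above with $y_l(t_0)=y_\circ$. In both cases

$$Y(t)\le(1+\eta)y_\circ+\eta'\sup_{[t-T_*,\,t]}Y,$$

where $T_*$ does not depend on $t$. For $\eta'<1$, it follows that $Y$ is bounded and that $\limsup Y\le y_\circ(1+\eta)/(1-\eta')$. Integrals of $x_r$ over intervals of fixed length are then bounded, so (6) bounds $w_r$.

By (2), $p_l^\nu$ has slope at most $K$ in $\log y$ while $0<p_l<1/K$. For large $M$, therefore,

$$\limsup_{t\to\infty}p_l(y_l(t))^\nu\le p_\circ^\nu+K\log\frac{1+\eta}{1-\eta'}.$$

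The right side tends to zero as $M\to\infty$, which proves the first bound.

Eventually, then, $\lambda_r\le\bar\lambda/2$. By (3), $w_r$ increases whenever $\mu_r(w_r)\ge\bar\lambda$. If it stayed in that region, $\frac{d}{dt}\log w_r$ would be bounded below by a positive number after one RTT. So it leaves the region and does not return. ∎

### B. An inequality for the links

Take $\bar\lambda<1/K$ small, and fix a solution as in Lemma 2. Let $\Omega$ be the set of locally uniform limits of $w(t_j+\cdot)$ with $t_j\to\infty$. It is compact and invariant under time shifts. Its elements are solutions defined on all of $\mathbb R$ that satisfy the bounds of Lemma 2.

By the Krylov–Bogolyubov theorem, $\Omega$ carries a shift-invariant probability measure. Write $\mathbb E$ for its expectation. All time arguments inside an expectation may be shifted together. The derivative of any bounded stationary quantity has mean zero, provided that this derivative is bounded.

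We measure price changes by

$$d(x,x')=\frac{(x-x')^2}{\max\{x,x'\}^{1-\nu}},\qquad d(0,0)=0.$$

This function has three useful properties.

- It satisfies the triangle inequality up to a constant, because $d(x,x')\asymp\big(x^{(1+\nu)/2}-x'^{(1+\nu)/2}\big)^2$.
- It satisfies Jensen's inequality in $x'$ up to a factor $2$. Indeed, it is within that factor of $\Delta^2/(x+\Delta)^{1-\nu}$, which is convex and increasing in $\Delta=|x-x'|$.
- For at most $H$ summands, $d(\sum x_l,\sum x_l')\le H\sum d(x_l,x_l')$.

Put $\lambda_{rl}(t)=\Lambda_l(y_l(t+\tau_{rl}))$, so that $\lambda_r=\sum_{l\in r}\lambda_{rl}$. Define

$$\tilde\lambda_r(t)=\sum_{l\in r}\int\lambda_{rl}(t+u)\,\kappa_l(du),\qquad J_r(h)=\mathbb E\big[\tilde\lambda_r(0)\big(w_r(0)-w_r(-h)\big)\big],$$

$$D_r(h)=\sum_{l\in r}\mathbb E\big[(\kappa_l*w_r)(0)\,d(\lambda_{rl}(0),\lambda_{rl}(h))\big],$$

$$\mathcal J_r=\int_0^\infty\frac{J_r(\tau_rh)}{h^{1+\gamma}}\,dh,\qquad\mathcal D_r=\int_0^\infty\frac{D_r(\tau_rh)}{h^{1+\gamma}}\,dh.$$

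The paths are bounded and Lipschitz, so both integrals converge absolutely.

**Lemma 3.** $\displaystyle\sum_rn_r\tau_r^{-\gamma}\Big(\mathcal J_r-\frac{\mathcal D_r}{16K}\Big)\ge0.$

*Proof.* Let $y,y'$ be positive loads with prices $x=\Lambda_l(y)$ and $x'=\Lambda_l(y')$, both at most $\bar\lambda$. We claim that

$$\int_y^{y'}\big(\Lambda_l(\xi)-x\big)\,d\xi\ge\frac{y'\,d(x,x')}{16K}.\tag{8}$$

Assume $x\neq x'$. Between $y$ and $y'$ we have $\xi\Lambda_l'(\xi)\le2K\max\{x,x'\}^{1-\nu}$. Put $L=|x-x'|/(4K\max\{x,x'\}^{1-\nu})\le1/8$. The points $\xi$ between $y$ and $y'$ with $|\log(\xi/y')|\le L$ form an interval of length at least $y'L/2$. On it, $|\Lambda_l(\xi)-x|\ge|x-x'|/2$. Since $\Lambda_l$ is monotone, (8) follows.

Take $y=y_l(h)$ and $y'=y_l(0)$. By stationarity, $\int_y^{y'}\Lambda_l$ has mean zero. Hence

$$\mathbb E\big[\Lambda_l(y_l(h))\big(y_l(h)-y_l(0)\big)\big]\ge\frac1{16K}\,\mathbb E\big[y_l(0)\,d\big(\Lambda_l(y_l(0)),\Lambda_l(y_l(h))\big)\big].$$

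Expand the loads that appear linearly into their route contributions, shift time in each term, and sum over $l$. This gives $\sum_rn_rJ_r(h)\ge\frac1{16K}\sum_rn_rD_r(h)$. Now integrate against $h^{-1-\gamma}$. ∎

### C. An inequality for the sources

**Proposition 1.** *If $\bar\lambda$ is small enough, depending only on $\mathcal T,H,K,\nu$, then $\mathcal J_r\le\mathcal D_r/(32K)$ for every route.*

The proof is in the Appendix. It places no limit on how quickly prices change. This matters because flows with short RTTs can expose a slower flow to an abrupt burst of marks.

### D. Proof of Theorem 2

Choose $\bar\lambda$ by Proposition 1, and then $w_0$ by Lemma 2. At the equilibrium,

$$w_r^*S_r\le2KH\,w_r^*\mu_r(w_r^*)^{1-\nu}\asymp\mu_r(w_r^*)^{\theta_r-\nu}.$$

After increasing $w_0$, Lemma 1 therefore gives local exponential stability.

Now fix any solution. Lemma 3 and Proposition 1 force $\mathcal D_r=0$ for all $r$. So, almost surely, every $\lambda_r$ is constant in time. The quantity $(\mu_r(w_r)-\lambda_r)\dot w_r$ is then a total derivative and has mean zero. By (3), it is positive unless $\dot w_r=0$. Almost every element of $\Omega$ is thus an equilibrium, and hence equals $w^*$.

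The solution therefore comes arbitrarily close to $w^*$, uniformly on some interval of length $3\tau_{\max}$. By local stability, it converges to $w^*$. ∎

## V. A power-law queue policy

A fluid virtual queue served at rate $(1-\varepsilon)C_l$ overflows with the fraction $[1-(1-\varepsilon)C_l/y]^+$ of its load $y$. Let each link mark with a power of this fraction:

$$p_l(y)=\Big(\Big[1-\frac{(1-\varepsilon)C_l}{y}\Big]^+\Big)^m.\tag{9}$$

The rule uses only the link's capacity and its measured load. Put $m_*=\max_{\mathcal T}(2-k)/(1-k)$.

**Theorem 3.** *Fix $\mathcal T$, $H$ and $0<\varepsilon<1$.*

*(a) Let $m>m_*$. There is a constant $W=W(\mathcal T,H,m,\varepsilon)$ such that the following holds for every network that uses (9), has routes of at most $H$ links, and satisfies*

$$C_l\ge W\sum_{r\ni l}\frac{N_r}{\tau_r}\qquad\text{for all }l.\tag{10}$$

*The equilibrium is globally asymptotically stable. Every link has $y_l^*\le(1-\varepsilon/2)C_l$, and every route crosses a link with $y_l^*>(1-\varepsilon)C_l$.*

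*(b) Let $1\le m<m_*$. For some variant in $\mathcal T$, a single link that uses (9), with a common RTT and no averaging, is unstable whenever the equilibrium window is large enough.*

*Proof.* Where $p>0$, we have

$$yp'=m\big(1-p^{1/m}\big)p^{1-1/m}.\tag{11}$$

(a) By (11), the curves are of type $(1/m,m)$, and $1/m<\min_{\mathcal T}\theta$. A link with positive equilibrium price has $y_l^*>(1-\varepsilon)C_l$. By (10), some route $r$ through it has $w_r^*\ge(1-\varepsilon)W$. Its price is therefore at most $\mu_r((1-\varepsilon)W)$.

As $W\to\infty$, all link prices thus tend to zero uniformly over networks, and so do all route prices. For large $W$, every window exceeds $w_0$ and Theorem 2 applies. Moreover,

$$y_l^*\le\frac{(1-\varepsilon)C_l}{1-p_l(y_l^*)^{1/m}}\le(1-\varepsilon/2)C_l.$$

Finally, every route has positive price, so it crosses a link with positive price.

(b) Choose a variant with $\theta<1/m$. For small $p^*$, the gain (11) exceeds $K_0(p^*)^{1-\theta}$. Here $F$ is constant, so (4) does not involve $N$. Theorem 1 therefore gives instability for every $N$. ∎

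### Remarks

(i) For a common RTT, (10) says that the per-flow bandwidth-delay product is at least $W$ packets. The choice $m=6$ covers every mixture of Reno and default Compound TCP. All equilibrium loads are below capacity, so there is no standing fluid queue.

(ii) The threshold policy of [5], with $1\le B_l\le K$, is also globally stable under (10), for a suitable $W=W(\mathcal T,H,K)$. At each link, either $y_l^*\le C_l/\sqrt W$ or some route has window at least $\sqrt W$. In both cases the price tends to zero as $W$ grows, and Theorem 2 applies.

(iii) Nearly full utilisation requires a lower bound on the windows. Suppose that a continuously differentiable curve keeps one link locally stable and within capacity at every window above $w_1$. Let $p_1$ be the probability that corresponds to $w_1$. Theorem 1 gives $d(p^\theta)/d\log y\le\theta K_0$ for $0<p<p_1$. The limiting utilisation at large windows is then at most $\exp(-p_1^\theta/(\theta K_0))$. For this to be at least $1-\varepsilon$, with $\varepsilon$ small, $w_1$ must be at least of order $\varepsilon^{-1/(1-k)}$.

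(iv) Local stability alone can hold at all window sizes. Take default Compound TCP, $m=6$ and no averaging. With $x=p^{1/6}$,

$$\frac{y\Lambda'}{\Lambda^{4/5}}\le\frac{6(1-x)x^{1/5}}{1-x^6}\le3.55.$$

For $x\le1/2$, bound the numerator by its maximum at $x=1/6$. For $x\ge1/2$, use $1+x+\dots+x^5\ge63/32$. Since $\lambda_r^*\le(w_r^*)^{-5/4}/4$, concavity gives $\beta w_r^*S_r\le0.586\,H^{1/5}$. By Lemma 1, every such network with $H\le14$ is locally stable. At small windows, however, its load may exceed capacity.

## VI. Conclusions

For Compound TCP with large windows and routes of bounded length, the exponent $\theta=(1-k)/(2-k)$ separates two kinds of marking curve. Curves of type $(\nu,K)$ with $\nu<\theta$ give global stability on every topology and for all RTTs, even with load averaging over the shortest RTT. Power-law curves with $\nu>\theta$ are unstable on a single link. The stable class contains the threshold policy, and it contains policies with bottleneck utilisation arbitrarily close to one.

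### Avenues for future work

The critical case $\nu=\theta$ remains open. Our argument does not give a practical value for $w_0$, and packet-level experiments would be needed to assess (9) at present-day window sizes. It would also be useful to include the reduction of downstream load by drops, and protocols such as CUBIC that lie outside (1).

## Appendix: Proof of Proposition 1

### A. Notation

Fix a route, omit its subscript, and measure time in units of its RTT. Write

$$v=\log w,\qquad\mu=\mu(w),\qquad f_+(t)=f(t+1),\qquad\langle f\rangle(t)=\int_t^{t+1}f.$$

On $\Omega$, the quantities $\lambda,\tilde\lambda,\mu$ lie in $[0,\bar\lambda]$. By (3),

$$\dot v_+=\beta w\big(e^{\mu_+-\lambda}-1\big),\qquad|\dot v_+|\asymp w\,|\mu_+-\lambda|.\tag{12}$$

We shall fix a cut-off $z_0\in(0,1]$ first, and $\bar\lambda$ afterwards. Constants depend on neither. The symbol $o(1)$ denotes a non-negative number that may depend on $z_0$ and tends to zero with $\bar\lambda$, uniformly over networks and solutions. Our goal is $\mathcal J\le o(1)\mathcal D$.

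Put $a=w\mu$, $\nu'=(2\gamma-1)\theta$ and $\sigma=\mu^{\nu'}$. By (5), $\nu<\nu'<\gamma\theta$. Since $-w\mu'/\mu=(2-k)(1-e^{-\mu})/\mu$, for small $\bar\lambda$ we have

$$a\asymp w^{k-1}\asymp\mu^\theta,\qquad\frac{1-k}2\le-\frac{wa'(w)}{a(w)}\le1.\tag{13}$$

Hence, again by (5),

$$a\le a^\gamma\le o(1)\,\sigma,\qquad\sigma\le a^{\gamma-1}\sigma\le o(1)\,\mu^\nu.\tag{14}$$

We first show that, for every $h\ge0$,

$$\mathbb E\big[w(0)\,d(\lambda(0),\lambda(h))\big]+\mathbb E\big[w(0)\,d(\lambda(0),\tilde\lambda(h))\big]\lesssim(1+h)^2\mathcal D.\tag{15}$$

As $\dot w(t)\le w(t-1)$, inequality (6) gives $w(0)\le2\int_{-3}^{-1}w\le2\int_{-3}^0\kappa_l*w$. Write $\lambda_l$ for $\lambda_{rl}$. Apply the triangle inequality for $d$ through $\lambda_l(t)$, for $t\in[-3,0]$, and use stationarity. This yields

$$\mathbb E\big[w(0)\,d(\lambda_l(0),\lambda_l(h))\big]\lesssim\int_0^{h+3}D\le(h+3)^2\mathcal D.$$

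The other two properties of $d$ now give (15).

For $z>0$, introduce the exponentially weighted average $\bar w_z(t)=\int_0^\infty ze^{-zh}w(t-h)\,dh$. It satisfies $\dot{\bar w}_z=z(w-\bar w_z)$. Put $I(z)=\mathbb E[\tilde\lambda(w-\bar w_z)]$. Then

$$I(z)=\int_0^\infty e^{-zh}J'(h)\,dh,\qquad\Gamma(1+\gamma)\,\mathcal J=\int_0^\infty z^{\gamma-1}I(z)\,dz.\tag{16}$$

We treat $z\ge z_0$ and $z\le z_0$ separately.

### B. Short averaging times

Let $X_h(t)=(\tilde\lambda(t+h)-\mu(t))\,\dot w(t)$. Since $\mu\dot w$ is a total derivative, $J'(h)=\mathbb EX_h$.

By (12), $X_h(t)$ is positive only if $\mu(t)$ lies between $\lambda(t-1)$ and $\tilde\lambda(t+h)$. Call these two prices $x<x'$. Then $(x'-\mu)(\mu-x)\le\mu(x'-x)^2/x'$, and $w\mu\lesssim x'^\theta$. Hence

$$[X_h(t)]^+\lesssim\bar\lambda^{\theta-\nu}\,w(t-1)\,d\big(\lambda(t-1),\tilde\lambda(t+h)\big).$$

By (15), $J'(h)\le o(1)(1+h)^2\mathcal D-\mathbb E|X_h|$. Insert this in (16). Since $\gamma<1$ and $z_0\le1$,

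$$\int_{z_0}^\infty z^{\gamma-1}I(z)\,dz\le-c\,\mathcal R+o(1)\mathcal D,\qquad\mathcal R=\int_0^3\mathbb E|X_h|\,dh.\tag{17}$$

### C. Two quantities controlled by $\mathcal R$

Define

$$G=w(\lambda-\mu),\qquad P=\min\big\{G^2,\ \max\{\lambda,\mu\}^{\nu'}|G|\big\},\qquad Q=\min\{\dot v^2,\ \sigma|\dot v|\}.$$

**Lemma 4.** $\mathbb EP\lesssim\mathcal R+o(1)\mathcal D$.

*Proof.* Quantities without a time argument are evaluated at time $0$. Put $\zeta=|\lambda-\mu|$ and $b=\max\{\lambda,\mu\}$, and assume $\zeta>0$. Let $S$ be the set of $h\in[0,3]$ at which $\lambda(h)$ or $\tilde\lambda(h)$ differs from $\lambda$ by more than $\zeta/4$.

Suppose that $|S|\ge1/2$. Then

$$w\int_0^3\big(d(\lambda,\lambda(h))+d(\lambda,\tilde\lambda(h))\big)\,dh\gtrsim w\zeta^2b^{\nu-1}.\tag{18}$$

On the other hand, $P\lesssim w\zeta^2b^{\nu'-1}$. If $\lambda\ge2\mu$, this follows from $\zeta\ge b/2$. Otherwise it follows from $G^2=w\zeta^2a/\mu$ and (13). So $P$ is at most $o(1)$ times the left side of (18).

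Suppose that $|S|<1/2$. Let $u\le2$ be the largest time such that

$$|w(s)-w|\le c_1w\min\{1,\zeta/\mu\}\qquad\text{for }s\in[0,u].$$

Choose the constant $c_1$ so small that this forces $w(s)\ge w/2$ and $|\mu(s)-\mu|\le\zeta/4$. We claim that

$$\int_0^u|\dot w|\gtrsim w\min\{1,|G|\}.$$

If $u<2$, this holds because $\zeta/\mu=|G|/a\ge|G|$. If $u=2$, it holds because (12) gives $|\dot w(h+1)|\gtrsim w^2\zeta$ for $h\in[0,1]\setminus S$.

For $s\in[0,u]$ and $s'\in[2,3]\setminus S$, we have $|\tilde\lambda(s')-\mu(s)|\ge\zeta/2$. Therefore

$$\int_0^2\!\!\int_0^3|X_h(s)|\,dh\,ds\gtrsim\zeta w\min\{1,|G|\}\ge P.$$

Add the bounds from the two cases, take expectations, and use (15). ∎

Next put $V=\min\{1,\langle|\dot v|\rangle\}$. We have

$$V\min\{V,\sigma\}+V\min\{V,\sigma_+\}\lesssim\langle Q\rangle.\tag{19}$$

For the first term, take an initial part of $[t,t+1]$ on which $v$ has total variation $V$. There $\sigma\asymp\sigma(t)$. Integrate $Q\ge x|\dot v|-x^2$, which holds for $0\le x\le\sigma$, with $x=c\min\{V,\sigma(t)\}$. For the second term, use a final part of the interval.

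**Lemma 5.** $\mathbb EQ\lesssim\mathbb EP$.

*Proof.* Divide the times $t+1$ into three classes.

(a) $|\mu_+-\mu|\le2|\lambda-\mu|$. Then $|\dot v_+|\lesssim|G|$ and $\mu_+\le3\max\{\lambda,\mu\}$. So $Q_+\lesssim P$.

(b) Condition (a) fails and $v_+\ge v-1$. Then $|\dot v_+|\lesssim w|\mu_+-\mu|\lesssim aV$. By (14) and (19), $Q_+\le o(1)\langle Q\rangle$.

(c) Condition (a) fails and $v_+<v-1$. Then $\mu_+>\lambda$, so $\dot v_+>0$. The window is recovering from a sharp fall.

Let $Q^\circ$ equal $Q$ at times of classes (a) and (b), and zero otherwise. Then

$$\mathbb EQ^\circ\le C\,\mathbb EP+o(1)\,\mathbb EQ,\qquad\sigma\,[-\dot v]^+\le Q^\circ+\sigma^2.\tag{20}$$

It suffices to show that $\int_0^1(Q-Q^\circ)\lesssim\int_{-1}^1Q^\circ$.

Assume that $[0,1]$ contains times of class (c), and let $t_1$ be their infimum. Let $t_2$ minimise $v$ on $[t_1,1]$, and put $\sigma_*=\sigma(t_2)$. As a function of $v$, $\sigma$ decays at least as fast as $e^{-\nu'v}$. Hence, by (20),

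$$\int_0^1(Q-Q^\circ)\le\int_{t_1}^1\sigma\dot v+\int_{t_1}^1\sigma[-\dot v]^+\le\frac{\sigma_*}{\nu'}+\sigma_*^2+\int_0^1Q^\circ.$$

Now $v(t_1-1)\ge v(t_2)+1$. So on some subinterval of $[-1,1]$, $v$ passes from $v(t_2)+1$ to $v(t_2)$ while staying between these values. There $\sigma\asymp\sigma_*$, and (20) gives $\int_{-1}^1Q^\circ\ge c\sigma_*-2\sigma_*^2\gtrsim\sigma_*$. ∎

### D. Long averaging times

For $0<z\le z_0$, write $\bar w=\bar w_z$, and define

$$E(w)=\min\{1,\beta a(w)/z\},\qquad\phi_z=\phi(w,\bar w)=\max\{1-\bar w/w,\ -E(w)\}.$$

The truncation limits the effect of a sharp fall in the window.

**Lemma 6.** *We have $|\phi_z|\lesssim\min\{1,a/z\}$, and*

$$\mathbb E[a\phi_z]\le\beta^{-1}\mathbb E[\dot v\phi_z]-c\,\mathbb E\big[(a+z)\phi_z^2\big].$$

*Proof.* For the first claim, it is enough to bound $f=z(w-\bar w)w^{-k}$ from above by a constant. By compactness and invariance of $\Omega$, some trajectory attains the overall maximum $f_*$ at time $0$. Assume $f_*>0$.

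We have $f_*\le zw(0)^{1-k}$ and $\bar w(-1)\le e\,\bar w(0)\le e\,w(0)$. So $f(-1)\le f_*$ shows that $\varrho=w(-1)/w(0)$ satisfies $\varrho\le e+\varrho^k$. Since $k<1$, this gives $\varrho\lesssim1$. At time $0$, the relation $\dot f=0$ yields

$$z(w-\bar w)=\dot w\,\big(1-k(w-\bar w)/w\big)\le\dot w\le\alpha\varrho\,w^k.$$

Hence $f_*\lesssim1$.

For the second claim, note that $\xi(1+E(\xi))$ is strictly increasing, by (13). If $\bar w\le w(1+E(w))$, put $\xi_*=w$. Otherwise let $\xi_*\in(w,\bar w)$ solve $\xi_*(1+E(\xi_*))=\bar w$. Then

$$\frac d{dt}\int_{\bar w}^w\phi(\xi,\bar w)\frac{d\xi}\xi=\dot v\phi_z-z(w-\bar w)\Big(\frac1{\bar w}-\frac1{\xi_*}\Big).$$

This has mean zero, and so does $\mu(\bar w)(w-\bar w)=\mu(\bar w)\dot{\bar w}/z$. Thus $\mathbb E[a\phi_z]=\beta^{-1}\mathbb E[\dot v\phi_z]-\mathbb E\,\Xi$, where

$$\Xi=\mu(\bar w)(w-\bar w)-a(w)\phi_z+\frac z\beta(w-\bar w)\Big(\frac1{\bar w}-\frac1{\xi_*}\Big).$$

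It remains to show that $\Xi\gtrsim(a+z)\phi_z^2$.

If $\xi_*=w$, then $\phi_z=1-\bar w/w$ and $\bar w\le2w$. Since $a$ is decreasing,

$$\Xi\ge\Big(a+\frac z\beta\Big)\frac{(w-\bar w)^2}{w\bar w}\ge\frac12\Big(a+\frac z\beta\Big)\phi_z^2.$$

Otherwise $\phi_z=-E(w)$, and

$$\Xi=a(w)E(w)+\Big(1-\frac w{\bar w}\Big)\Big(\frac z\beta E(\xi_*)-a(\bar w)\Big).$$

If $E(\xi_*)<1$, the last bracket equals $a(\xi_*)-a(\bar w)\ge0$. If $E(\xi_*)=1$, then $E(w)=1$ and $\bar w>2w$, so $\Xi\ge a(w)-a(\bar w)\gtrsim a(w)$ by (13). In both cases $\Xi\gtrsim aE\gtrsim(a+z)E^2$. ∎

Put

$$\Phi=\int_0^{z_0}z^{\gamma-1}\phi_z\,dz,\qquad A=\int_0^{z_0}z^{\gamma-1}(a+z)\phi_z^2\,dz,\qquad\delta=z_0^{\gamma/2}.$$

Since $\tilde\lambda\ge0$, we have $I(z)\le\mathbb E[w\tilde\lambda\phi_z]$. Write $w\tilde\lambda=w(\tilde\lambda-\lambda)+G+a$, apply Lemma 6, and shift the term containing $\dot v$ by one RTT. This gives

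$$\int_0^{z_0}z^{\gamma-1}I(z)\,dz\le\mathbb E\big[w(\tilde\lambda-\lambda)\Phi\big]+\mathbb EU-c\,\mathbb EA,\qquad U=G\Phi+\beta^{-1}\dot v_+\Phi_+.\tag{21}$$

Differentiating either branch of $\phi_z$ shows that $|\dot\phi_z|\le2|\dot v|+z|\phi_z|$ almost everywhere. Together with Lemma 6 and the Cauchy–Schwarz inequality, this gives

$$|\Phi|\lesssim a^\gamma,\qquad\Phi^2\lesssim a^{\gamma-1}A,\qquad a|\Phi|\lesssim\delta\sqrt A,\qquad|\dot\Phi|\lesssim\delta\big(|\dot v|+\sqrt A\big).\tag{22}$$

### E. The errors due to averaging and delay

*Averaging at the routers.* Put $x=w|\tilde\lambda-\lambda|$, $b=\max\{\lambda,\tilde\lambda\}$ and $Z=w\,d(\lambda,\tilde\lambda)$. Then $x^2=Zwb^{1-\nu}$, and $\mathbb EZ\lesssim\mathcal D$ by (15). There are three cases.

- If $wb\le2\sigma$, then $wb^{1-\nu}\le w\max\{b,\mu\}\mu^{-\nu}\le2\sigma\mu^{-\nu}$. So $x^2\Phi^2\lesssim ZA\,a^{\gamma-1}\sigma\mu^{-\nu}$.
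- If $wb>2\sigma$ and $\lambda\le b/2$, then $b>\mu$ and $x\ge wb/2$. So $Z\ge x\mu^\nu/2$.
- If $wb>2\sigma$ and $\lambda>b/2$, then $G\ge w\lambda/2\ge\max\{\sigma/2,\,x/4\}$. So $P\ge\sigma x/8$.

By (14) and (22), in every case

$$w|\tilde\lambda-\lambda|\,|\Phi|\le o(1)(Z+A+P).\tag{23}$$

*Feedback delay.* Suppose first that $V=1$. By (14), (19) and (22),

$$|U|\le o(1)\big(\sigma|G|+\sigma_+|\dot v_+|\big)\le o(1)\big(P+\sigma^2+Q_++\sigma_+^2\big)\le o(1)\big(P+Q_++\langle Q\rangle\big).$$

Suppose now that $V<1$. Then $w$ changes by at most a factor $e$ on $[t,t+1]$. Expanding (12) gives

$$|G+\beta^{-1}\dot v_+|\lesssim aV+G^2/w\le aV+P.$$

Hence

$$|U|\lesssim|G|\,|\Phi_+-\Phi|+aV|\Phi_+|+P|\Phi_+|.$$

Once $\bar\lambda$ is small relative to $\delta$, (14) and (22) give

$$|\Phi_+-\Phi|\lesssim\delta\min\big\{V+\sqrt{\langle A\rangle},\ \sigma\big\},\qquad a|\Phi_+|\lesssim\delta\min\big\{\sqrt{A_+},\ \sigma\big\},\qquad|\Phi_+|\le\delta.$$

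For $x,y\ge0$, we have $x\min\{y,\sigma\}\le x\min\{x,\sigma\}+y\min\{y,\sigma\}$. With (19), this yields

$$|U|\lesssim\delta\big(P+\langle Q\rangle+\langle A\rangle+A_+\big).$$

Combining the two cases and using Lemma 5, we obtain

$$\mathbb E|U|\le C\delta\,(\mathbb EP+\mathbb EA).\tag{24}$$

### F. Completion of the proof

Insert (23) and (24) in (21), apply Lemma 4, and add (17). By (16),

$$\Gamma(1+\gamma)\,\mathcal J\le(C\delta-c)\,(\mathcal R+\mathbb EA)+o(1)\mathcal D.$$

Choose $z_0$ so that $C\delta\le c$. Then choose $\bar\lambda$ so that the last coefficient is at most $\Gamma(1+\gamma)/(32K)$. This proves Proposition 1. ∎

## References

[1] J. Gettys and K. Nichols, "Bufferbloat: dark buffers in the Internet," *Communications of the ACM*, 2012.

[2] S. Floyd and V. Jacobson, "Random early detection gateways for congestion avoidance," *IEEE/ACM Transactions on Networking*, 1993.

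[3] S. H. Low, F. Paganini, J. Wang, S. Adlakha and J. C. Doyle, "Dynamics of TCP/RED and a scalable control," *IEEE INFOCOM*, 2002.

[4] F. Baker and G. Fairhurst, "IETF recommendations regarding active queue management," RFC 7567, 2015.

[5] S. Manjunath and G. Raina, "Compound TCP with Random Early Detection (RED): stability, bifurcation and performance analyses," arXiv:1907.06302, 2019.

[6] K. Tan, J. Song, Q. Zhang and M. Sridharan, "A Compound TCP approach for high-speed and long distance networks," *IEEE INFOCOM*, 2006.

[7] S. Bhunia, S. Gond, V. Goel, S. Manjunath and P. Rajan, "A mechanism for TCP-aware Active Queue Management in packet-forwarding devices," arXiv:2610.24621, 2026.

[8] F. P. Kelly, A. K. Maulloo and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *Journal of the Operational Research Society*, 1998.

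[9] R. Johari and D. K. H. Tan, "End-to-end congestion control for the Internet: delays and stability," *IEEE/ACM Transactions on Networking*, 2001.

[10] G. Vinnicombe, "On the stability of networks operating TCP-like congestion control," *IFAC World Congress*, 2002.

[11] S. Prabhakar and G. Raina, "Design considerations based on stability for a class of TCP algorithms," arXiv:2502.11983, 2025.

[12] L. Ying, G. E. Dullerud and R. Srikant, "Global stability of Internet congestion controllers with heterogeneous delays," *American Control Conference*, 2004.

[13] A. Papachristodoulou and M. M. Peet, "Global stability analysis of primal Internet congestion control schemes with heterogeneous delays," *IFAC World Congress*, 2008.

[14] R. J. Gibbens and F. P. Kelly, "Resource pricing and the evolution of congestion control," *Automatica*, 1999.

[15] S. Kunniyur and R. Srikant, "Analysis and design of an adaptive virtual queue (AVQ) algorithm for active queue management," *ACM SIGCOMM*, 2001.

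[16] B. Briscoe, "Insights from Curvy RED (Random Early Detection)," technical report, 2015; arXiv:1904.07339.

[17] K. De Schepper, O. Bondarenko, I.-J. Tsang and B. Briscoe, "PI²: a linearized AQM for both Classic and Scalable TCP," *ACM CoNEXT*, 2016.

[18] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, 1968.

[19] J. T. Wen and M. Arcak, "A unifying passivity framework for network flow control," *IEEE Transactions on Automatic Control*, 2004.

[20] G. Raina, D. Towsley and D. Wischik, "Part II: Control theory for buffer sizing," *ACM SIGCOMM Computer Communication Review*, 2005.

[21] N. D. Hayes, "Roots of the transcendental equation associated with a certain difference-differential equation," *Journal of the London Mathematical Society*, 1950.
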